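# Finite State Automata that Recurrent Cascade-Correlation Cannot Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremer proved that Recurrent Cascade-Correlation (RCC) cannot represent automata with certain cycles under periodic input. This paper extends his theorem from periodic to random input, and from exact representation to approximation. For every finite state automaton (FSA), we determine the best long-run accuracy that RCC networks can attain on random strings. For the parity automaton it is 1/2. The number of units needed to beat chance on parity by a fixed amount at length $T$ is $\Theta(\alpha(T))$, where $\alpha$ is the inverse Ackermann function. The limitations hold for arbitrary real weights, exact arithmetic and no output margin.

## 1 INTRODUCTION

A proof that an architecture cannot represent an automaton shows that every network errs on some string. It does not show that errors are common, and a network that fails only on very rare strings may be entirely satisfactory. To bound what can be learned from random examples, one must bound the accuracy of the best network.

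The known limitations of RCC [Fahlman, 1991] rest on long periodic inputs, which a random source almost never produces. We prove a more general limitation. If the input is made of many independent blocks of even length, then one of the blocks has almost no influence on the output. Kremer's theorem is a special case. The general statement yields the optimal accuracy for every automaton, and its dependence on the number of units is sharp up to a constant factor in that number.

Sections 2 and 3 define the networks and the automata, and Section 4 reviews earlier work. Section 5 proves the central theorem. Section 6 derives the optimal accuracy, and Section 7 gives the matching construction for parity. Section 8 recovers Kremer's theorem and notes what remains open.

## 2 THE RCC ARCHITECTURE

A network with $n$ units reads symbols $x(1),x(2),\dots$ from a finite alphabet $\Sigma$. Its activations start at $a_j(0)=0$ and obey

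$$a_j(t)=\sigma\Big(I_j(x(t))+\sum_{i<j}W_{ij}a_i(t)+W_{jj}a_j(t-1)\Big).$$

The weights are arbitrary reals. The function $I_j:\Sigma\to\mathbb R$ accounts for the input weights and the bias. The output unit is counted as unit $n$, and the network's *verdict* is to accept when $a_n$ exceeds a fixed threshold.

The transfer function $\sigma$ is nondecreasing. Let $J$ be a closed interval containing 0 and the range of $\sigma$. For the logistic function $1/(1+e^{-x})$ we take $J=[0,1]$. A word $w$ induces a map $\Phi_w$ on $J^n$. The first $d$ units ignore the others, so $\Phi_w$ also acts on $J^d$.

We need one regularity condition. A *formula* is built from atoms $\lambda\ge0$ and $\lambda'=\sigma(\lambda)$, where $\lambda,\lambda'$ are real affine forms, using connectives and quantifiers over $J$. Each variable or coefficient counts as one symbol of its length. For $D\subseteq J^d$ and $y\in J^{d-1}$, the *fibre* $D_y$ is $\{x:(y,x)\in D\}$.

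Call $\sigma$ *tame* if there is a nondecreasing function $\nu\ge1$ such that every fibre of a set defined by a formula of length at most $c$ is a union of at most $\nu(c)$ intervals. Points count as intervals. Call $\sigma$ *effectively tame* if $\nu$ can be taken primitive recursive. The usual transfer functions qualify:

- Every function definable in an o-minimal expansion of the real field is tame, by uniform finiteness [van den Dries, 1998].
- Semialgebraic functions, such as the threshold and the rectifier, are effectively tame, by quantifier elimination with elementary bounds [Collins, 1975].
- The logistic function is effectively tame, and likewise tanh.

The last item follows from [Gabrielov, 2001]. Let $Y\subseteq[0,1]^d$ be the projection of a subset of a closed unit cube defined by equations and inequalities between functions that are Pfaffian on a neighbourhood of that cube. Then $[0,1]^d\setminus Y$ has a description of the same kind. Its format (numbers of variables and relations, chain length and degrees) is bounded by an elementary function of the format of $Y$, as is the number of connected components of $Y$. Each $\sigma(\lambda)$ is Pfaffian because $\sigma'=\sigma(1-\sigma)$. A formula of length $c$ requires $O(c)$ applications of this result, which gives a primitive recursive $\nu$.

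Our bounds use the Ackermann functions. Write $f^{(r)}$ for the $r$-fold iterate of $f$, and put

$$A_1(x)=2^x,\qquad A_{d+1}(x)=A_d^{(x)}(1),\qquad \alpha(T)=\min\{d:A_d(3)\ge T\}.$$

These functions are monotone in $d$ and $x$, with $A_d(1)=2$, $A_d(2)=4$ and $A_d(3)\ge 2^d$. The definition gives

$$A_d^{(r)}(x)\le A_{d+1}(x+r),\qquad A_{d+2}(3)=A_d(A_{d+1}(3))\ge 2A_{d+1}(3).\tag{1}$$

We also use the standard fact that each primitive recursive function is bounded, for $x\ge3$, by some $A_c(x)$.

## 3 FINITE STATE AUTOMATA UNDER RANDOM INPUT

Let $M=(Q,\Sigma,\delta,q_0,F)$ be an FSA [Hopcroft, 1979]. Fix a distribution on $\Sigma$. A *random string* has independent symbols with this distribution. For a given network, let $\mathrm{acc}_t$ be the probability that its verdict agrees with that of $M$ on a random string of length $t$.

The states of $M$ form a Markov chain. Let $P$ be its transition matrix, and put

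$$\Pi=\lim_{\ell\to\infty}\frac1\ell\sum_{i=1}^{\ell}P^{2i}.$$

This limit exists for every finite chain, and $P^2\Pi=\Pi P^2=\Pi$. For words $u,v$ define

$$\rho(u,v)=\sum_{q:\ \delta(q,v)\in F}\Pi(\delta(q_0,u),q).$$

This is the chance that $M$ accepts when $u$ and $v$ are separated by a long random stretch of unknown even length. For independent random strings of lengths $|u|=i$ and $|v|=2j$, let

$$\beta(i,j)=\mathbb E\max\{\rho(u,v),\,1-\rho(u,v)\}.$$

Appending two random symbols to $u$ preserves the conditional mean of $\rho$, since $P^2\Pi=\Pi$. So does prepending two to $v$, since $\Pi P^2=\Pi$. By Jensen's inequality, both $\beta(i+2,j)$ and $\beta(i,j+1)$ are at least $\beta(i,j)$. We may therefore define

$$\beta_e=\lim_{j\to\infty}\beta(2j+e,j)\quad(e=0,1),\qquad \beta(M)=\tfrac12(\beta_0+\beta_1),$$

and $\beta(i,j)\le\beta_{i\bmod2}$ for all $i$ and $j$.

Three automata on fair bits illustrate the definition.

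- The *parity automaton* accepts when the number of 1s is odd. It has $P=\Pi$ and $\rho\equiv1/2$, so $\beta_0=\beta_1=1/2$.
- The automaton testing whether the number of 1s is divisible by 3 has $\beta(M)=2/3$.
- The automaton testing whether the final run of 1s has length divisible by 3 has $\beta(M)=1$.

## 4 PREVIOUS RESULTS ON THE POWER OF RCC

Giles et al. [Giles, 1995] showed that RCC cannot represent output cycles longer than 2 under constant input. Kremer [Kremer, 1996] proved that under input of period $p$, the output period $\omega$ must divide $p$ if $p$ is even, and $2p$ if $p$ is odd. His theorem excludes all three automata above (the first is his Figure 1c), and makes no distinction between them. Ring [Ring, 1998] studied exact representation with other transfer functions.

More recently, Knorozova and Ronca showed that the regular languages of sign and tanh cascades with positive self-weights, under a continuous readout, are exactly the star-free ones [Knorozova, 2024a]. They also showed that such tanh cascades recognize no other language with an identity letter [Knorozova, 2024b]. Nowak et al. [Nowak, 2026] treat layered recurrent models algebraically under finite arithmetic. All of these results concern exact recognition.

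Bounds based on the influence of input symbols are known for other architectures. They include one-layer transformers [Kozachinskiy, 2026] and bounded-depth sigmoid circuits with polynomial weights and an output margin [Li, 2026]. An unrolled RCC network has unbounded depth, and we restrict neither weights nor margin.

Several ingredients below are borrowed. Monotonicity over an even number of steps, and induction on the units, are Kremer's. Nested accepting sets define the monotone branching programs of [Meka, 2013]. O-minimality was applied to sigmoid networks in [Macintyre, 1993]. Our choice of a block is an energy increment argument, as in [Szemerédi, 1978]. High-gain logic units are standard [Omlin, 1996], [Knorozova, 2024a], and inverse Ackermann block hierarchies are familiar from circuit complexity [Chandra, 1985].

## 5 CASCADES UNDER RANDOM INPUT

To *resample* a random word is to replace it by an independent copy. Our central result is the following.

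**Theorem 1:** Let $\sigma$ be nondecreasing and tame. For all $n$, $L$ and $\varepsilon>0$ there is a $K$ with the following property. Let $U,B_K,\dots,B_1$ be independent random words with any distributions, each $B_k$ having even length at most $L$. Let $z$ be a fixed word of length at most $L$. Then for every $n$-unit network there is a $k$ such that resampling $B_k$ changes the verdict on

$$U\,B_K\cdots B_1\,z$$

with probability at most $\varepsilon$. If $\sigma$ is effectively tame, one can take $K\le A_{n+C}(3)$, where $C$ depends only on $\sigma,\Sigma,L,\varepsilon$.

We first relate the influence of a block on $d$ units to its influence on $d-1$ units, and then use induction. Let $\mathcal W$ be the set of words of even length at most $L$. Let $X_l$ be the state after $UB_K\cdots B_{l+1}$, so that $l$ blocks remain. It is independent of $B_l,\dots,B_1$. For $D\subseteq J^d$, the statement $X_l\in D$ refers to the first $d$ coordinates. All random variables here are discrete.

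Call $E\subseteq J^d$ an *upper set* if its fibres are upward closed in $J$. Once the first $d-1$ coordinates are fixed, a word $w$ acts on coordinate $d$ by composing $|w|$ maps $x\mapsto\sigma(\mathrm{const}+W_{dd}x)$. These maps are all nondecreasing or all nonincreasing. Hence, if $|w|$ is even, $\Phi_w^{-1}(E)$ is again an upper set.

Tameness reduces arbitrary definable sets to upper sets.

**Lemma 1:** If $D\subseteq J^d$ has a formula of length at most $c$, then membership in $D$ is determined by membership in $2\nu(c)$ upper sets, each with a formula of length $O(c\,\nu(c))$.

*Proof:* Let $E^r$ consist of the points $(y,x)$ for which there exist $x_1<\dots<x_r\le x$ with $x_i\in D_y$ for odd $i$ and $x_i\notin D_y$ for even $i$. This is an upper set. It is empty for $r>2\nu(c)$, because the points of odd index lie in different components of $D_y$.

Given $(y,x)$, take the largest $r$ with $(y,x)\in E^r$, or $r=0$ if there is none. Then $x\in D_y$ exactly when $r$ is odd, since otherwise $x$ could be appended to the sequence. $\square$

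Now fix upper sets $E_1,\dots,E_N\subseteq J^d$ and a position $j$. Let $f_i$ be the indicator of $X_j\in E_i$. For a tuple $w\in\mathcal W^{l-j}$, read as a concatenation, put $E_{i,w}=\Phi_w^{-1}(E_i)$.

Define finite lists $\mathcal T_l$ of subsets of $J^{d-1}$ as follows. The list $\mathcal T_j$ is empty. For $l>j$, the list $\mathcal T_l$ contains

1. the sets $\{y:(E_{i,w})_y\supseteq(E_{i,w'})_y\}$, for all $i$ and all $w,w'\in\mathcal W^{l-j}$;
2. the sets $\Phi_v^{-1}(D)$, for all $v\in\mathcal W$ and $D\in\mathcal T_{l-1}$.

Let $\Gamma_l$ record which sets of $\mathcal T_l$ contain $X_l$, and put

$$\mu_{i,l}=\mathbb E[\,f_i\mid \Gamma_l,B_l,\dots,B_{j+1}].$$

By item 2, $\Gamma_l$ and $B_l$ determine $\Gamma_{l-1}$. The conditioning therefore becomes finer as $l$ grows, so $(\mu_{i,l})_{l\ge j}$ is a martingale.

**Lemma 2:** Let $j\le l<k\le K$, and let primes denote values after resampling $B_k$. Then

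$$\Pr(f_i\ne f_i')\le 2\|\mu_{i,k}-\mu_{i,l}\|_2+\Pr(\Gamma_l\ne\Gamma_l').$$

*Proof:* By independence, $\mu_{i,k}=h(\Gamma_k,(B_k,\dots,B_{j+1}))$, where

$$h(\gamma,w)=\Pr(X_k\in E_{i,w}\mid\Gamma_k=\gamma).$$

Resampling $B_k$ leaves $X_k$ and $\Gamma_k$ unchanged. Condition on $\Gamma_k=\gamma$ and on the values $w,w'$ of the original and resampled tuples.

Any two upward closed subsets of $J$ are nested. By item 1, $\gamma$ determines a direction of inclusion between the fibres of $E_{i,w}$ and $E_{i,w'}$ over the first $d-1$ coordinates of $X_k$. So under this conditioning, $f_i-f_i'$ is always nonnegative or always nonpositive. The conditional probability of $f_i\neq f_i'$ is thus $|h(\gamma,w)-h(\gamma,w')|$.

Averaging, and using the fact that the original and resampled inputs have the same law, we get

$$\Pr(f_i\ne f_i')=\mathbb E|\mu_{i,k}-\mu'_{i,k}|\le2\,\mathbb E|\mu_{i,k}-\mu_{i,l}|+\mathbb E|\mu_{i,l}-\mu'_{i,l}|.$$

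The variable $\mu_{i,l}$ lies in $[0,1]$ and is a function of $\Gamma_l$ and of blocks that were not resampled. So the last term is at most $\Pr(\Gamma_l\ne\Gamma'_l)$. Bounding the $L^1$ norm by the $L^2$ norm finishes the proof. $\square$

To set up the induction, define a *test on $d$ units* to be a position $j$ together with a list of definable subsets of $J^d$. Its *outcome* records which of them contain $X_j$. It has *size at most $m$* if $j$, the number of sets, and the lengths of their formulas are all at most $m$. Throughout, $m\ge\max(3,n,L,|\Sigma|)$.

By Lemma 1, the outcome of such a test is determined by $N=2m\nu(m)$ upper sets. Form the lists $\mathcal T_l$ from these. There is a nondecreasing function $g$, depending only on $\nu$, such that

- $g(m)\ge(2Nm)^2$;
- whenever $m'\ge m$ and $j\le l\le m'$, the test $(l,\mathcal T_l)$ has size at most $g(m')$.

Indeed, $|\mathcal W|\le(m+1)^m$, the map $\Phi_w$ is described by quantifying over at most $n|w|$ activations, and an inclusion of fibres needs one further quantifier. These bounds also make $g$ primitive recursive when $\nu$ is. Define

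$$H_0(m)=m+1,\qquad H_d(m)=(H_{d-1}\circ g)^{(g(m))}(m).$$

We prove the following claim by induction on $d\le n$.

*If $K\ge H_d(m)$, then for every test on $d$ units of size at most $m$, at position $j$, there is a $k$ with $j<k\le H_d(m)$ such that resampling $B_k$ changes the outcome with probability at most $1/m$.*

**Basis:** A test on no units has a constant outcome, so $k=j+1$ will do.

**Assumption:** The claim holds for $d-1$ units and every admissible $m$.

**Proof:** Put $R=g(m)$, $m_0=m$ and $m_{r+1}=H_{d-1}(g(m_r))$, so that $m_R=H_d(m)$. Start with $k_0=j$. Given $k_r\le m_r$ with $r<R$, apply the Assumption to the test $(k_r,\mathcal T_{k_r})$, whose size is at most $g(m_r)$. This gives $k_{r+1}$ with $k_r<k_{r+1}\le m_{r+1}$ such that resampling $B_{k_{r+1}}$ changes $\Gamma_{k_r}$ with probability at most $1/g(m_r)\le1/R$.

Martingale increments are orthogonal, so

$$\sum_{r<R}\sum_{i=1}^N\|\mu_{i,k_{r+1}}-\mu_{i,k_r}\|_2^2\le\sum_{i=1}^N\operatorname{Var}f_i\le N/4 .$$

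For some $r$ the inner sum is at most $N/(4R)$. For that $r$, Cauchy–Schwarz gives

$$\sum_i\|\mu_{i,k_{r+1}}-\mu_{i,k_r}\|_2\le \frac{N}{2\sqrt R}.$$

Apply Lemma 2 with $l=k_r$ and $k=k_{r+1}$, and sum over $i$. Resampling $B_k$ changes some $f_i$ with probability at most

$$\frac N{\sqrt R}+\frac NR\le\frac{2N}{\sqrt R}\le\frac1m.$$

The $f_i$ determine the outcome, so the claim holds for $d$ units. $\square$

The verdict is the outcome of a test on $n$ units at position 0. Its one set consists of the states from which $z$ is accepted. We may thus take $K=H_n(m)$ for some $m\ge1/\varepsilon$ with $m=O(n^2)$, the constant depending on $\Sigma,L,\varepsilon$.

It remains to estimate $K$ when $g$ is primitive recursive. Choose $c$ with $3g(g(x))\le A_c(x)$ for $x\ge3$. We check that $H_d(x)\le A_{c+d}(3g(x))$ for $x\ge3$. This is clear for $d=0$. If it holds for $d-1$, then $H_{d-1}\circ g\le A_{c+d-1}^{(2)}$, and (1) gives

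$$H_d(x)\le A_{c+d-1}^{(2g(x))}(x)\le A_{c+d}(3g(x)).$$

Consequently $K\le A_{c+n}^{(2)}(m)\le A_{c+n+1}(m+2)$. Choose $C\ge c+3$ so that $2^{n+C-1}\ge m+2$ for every $n$. Then (1) gives

$$K\le A_{n+C-2}(A_{n+C-1}(3))=A_{n+C}(3),$$

which completes the proof of Theorem 1.

## 6 THE BEST ACCURACY ON EACH AUTOMATON

A network that overlooks a long block must guess what the automaton did during that block. The quantity $\beta(M)$ measures how well this can be done.

**Theorem 2:** Fix an FSA $M$, a distribution on $\Sigma$, and $\varepsilon>0$.

(a) Let $\sigma$ be nondecreasing and tame. For every $n$ there is a $T_0$ such that every $n$-unit network satisfies, for all $T\ge T_0$,

$$\frac1T\sum_{t=1}^T\mathrm{acc}_t\le\beta(M)+\varepsilon.$$

If the powers $P^{2i}$ converge, then also $\mathrm{acc}_T\le\beta_{T\bmod2}+\varepsilon$. If $\sigma$ is effectively tame, these conclusions hold whenever $n\le\alpha(T)-C$, with $C$ independent of $n$, $T$ and the weights.

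(b) Some logistic network has $\lim_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{acc}_t\ge\beta(M)-\varepsilon$.

The supremum of the long-run accuracies of logistic RCC networks on $M$ is therefore exactly $\beta(M)$.

*Proof of (a):* Choose $\ell$ so that each row of $\frac1\ell\sum_{i=1}^{\ell}P^{2i}$ is within $\varepsilon/3$ of the corresponding row of $\Pi$ in total variation. Let $U$ be a random string of length $t$. Let each block be a random string whose length is uniform on $\{2,4,\dots,2\ell\}$. Apply Theorem 1 with $\varepsilon/3$ and empty $z$, and write the input as $uB_kv$, where $B_k$ is the block it supplies.

Given $u$ and $v$, the probability that $M$ accepts $uB_kv$ is within $\varepsilon/3$ of $\rho(u,v)$, while the network's verdict on $uB_k'v$ is independent of $B_k$. Given their lengths, $u$ and $v$ are independent random strings, with $|u|\equiv t \pmod 2$ and $|v|$ even. So the network's verdict on $uB_k'v$ matches that of $M$ on $uB_kv$ with probability at most $\beta_{t\bmod2}+\varepsilon/3$.

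Undoing the resampling costs at most $\varepsilon/3$. Hence

$$\mathbb E\,\mathrm{acc}_{t+\Lambda}\le\beta_{t\bmod2}+2\varepsilon/3,$$

where $\Lambda\le2\ell K$ is the total length of the blocks. Averaging over $1\le t\le T$ gives

$$\frac1T\sum_{t=1}^T\mathrm{acc}_t\le\beta(M)+\frac{2\varepsilon}3+\frac{2\ell K+1}T.$$

If $P^{2i}$ converges, use instead blocks of one large fixed length $2\ell$, and take $t=T-2\ell K$. No averaging is then needed.

In both cases it suffices that $T$ exceed a constant multiple of $K$. In the effective case, $K\le A_{n+C'}(3)$ for a constant $C'$. If $C>C'$ and $n\le\alpha(T)-C$, then (1) gives $T>A_{n+C-1}(3)\ge2^{C-1-C'}K$. A large enough $C$ therefore works. $\square$

*Proof of (b):* Fix $j$. On a string whose length has parity $e$ and is at least $4j+e$, let $u$ be the first $2j+e$ symbols and $v$ the last $2j$. Accept if $\rho(u,v)\ge1/2$. At length $4j+e+2i$, the accuracy of this rule is a linear function of $P^{2i}$ whose value at $\Pi$ is $\beta(2j+e,j)$. Its long-run accuracy is thus $\frac12(\beta(2j,j)+\beta(2j+1,j))$, which tends to $\beta(M)$.

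To implement the rule, we approximate bits to any desired precision, uniformly in time. Write $[\cdot]$ for the truth value of a condition. Consider a recurrence

$$y(t)=[\,w\,y(t-1)+\lambda(t)>0\,],\qquad y(0)=0,$$

where $\lambda$ is affine in bits already constructed and $w\,y(t-1)+\lambda(t)$ never vanishes. By induction on $t$, a logistic unit with these weights multiplied by a large gain approximates $y$. This gives Boolean gates ($w=0$), the clock $t\bmod2$ ($w=-1$, $\lambda=\frac12$), and a record of whether a bit $b$ has ever been 1 ($w=1$, $\lambda=b-\frac12$).

To delay a bit $y$, with $y(0)=0$, add the unit $a(t)=\sigma(y(t)+a(t-1)/2)$. Then $a(t-1)<0.63$ if $y(t-1)=0$, and $a(t-1)>0.73$ if $y(t-1)=1$. Hence

$$y(t-1)=[\,a(t)>\sigma(y(t)+0.34)\,].$$

The comparison has a positive margin, which survives small errors in $y$. The term $\sigma(y(t)+0.34)$ is affine in the bit $y(t)$, so one more unit performs the comparison.

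Repeated delays supply the last $2j$ symbols, as well as the bits $[t=i]$ for bounded $i$. Using the latter, the network records the first $2j+1$ symbols. The rule is a Boolean function of these data and the clock. $\square$

## 7 THE NUMBER OF UNITS NEEDED FOR PARITY

The Ackermann growth in Theorem 1 is necessary, as the parity automaton shows.

**Theorem 3:** Fix $\gamma$ with $1/2<\gamma<1$. Let $n(T)$ be the least number of units in a logistic RCC network that gives the parity of $T$ fair random bits with probability at least $\gamma$. Then

$$\alpha(T)-C_\gamma\le n(T)\le C\,\alpha(T)+C_\gamma,$$

where $C$ is an absolute constant and $C_\gamma$ depends only on $\gamma$.

The lower bound is the fixed-length part of Theorem 2(a). For the upper bound, the network cuts time into segments and reduces each segment's count modulo 2 during the next segment. It then treats the resulting sparser stream of bits in the same way. The segment boundaries come from computations that appear by chance in the input, which the network only has to check.

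Fix $T$. A *signal* $v$ assigns a real value $v(t)$ to each input prefix of length $1\le t\le T$, with $v(0)=0$ by convention. A list of signals has *cost at most $n$* if, to any desired precision, all of them are affine functions of the current input bit and activations of some $n$-unit logistic network.

**Lemma 3:** Given signals $v$ and bit-valued signals $b,r$, each of the following operations adds $O(1)$ to the cost:

- an affine combination, a comparison with a constant, or $e^v$;
- the product $bv$;
- the delay $v(t-1)$;
- the *register* $y(t)=(1-r(t))\,y(t-1)+v(t)$.

*Proof:* There are finitely many inputs and the units are continuous, so we may treat the given signals as exact. Affine combinations are free. For a comparison, move the threshold off the finitely many values of $v$ and use high gain. For the exponential, $e^B\sigma(v-B)\to e^v$ as $B\to\infty$. Bits are delayed as in Section 6.

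Next, for a constant $w$, consider

$$y(t)=b(t)\big(w\,y(t-1)+v(t)\big).\tag{2}$$

Use the unit

$$a(t)=\sigma\Big(4w\big(a(t-1)-\tfrac12b(t-1)\big)+4\eta\,v(t)-\frac{1-b(t)}\eta\Big).$$

Since $\sigma(x)=\frac12+\frac x4+o(x)$ near 0, induction on $t$ gives $a(t)=\frac12b(t)+\eta\,y(t)+o(\eta)$ as $\eta\to0^+$. So (2) has constant cost.

Taking $w=0$ gives $bv$. Taking $b(t)=1$ for $t\ge1$ and letting $w\to0$ gives $(y(t)-v(t))/w\to v(t-1)$. Finally, the register is $y'+v$, where $y'(t)=(1-r(t))(y'(t-1)+v(t-1))$ has the form (2). $\square$

A register with increment $rv$ is a *latch*: it holds the value that $v$ had when $r$ was last 1. Registers also provide the current run length of zeros and the remaining time $\tau=T-t$. We identify times by their values of $\tau$.

Let $S_d=\{A_d(i):i\ge1\}$, so that $S_1\supseteq S_2\supseteq\cdots$. For $s\ge5$, let $G(s)$ be the largest $d$ with $s\in S_d$, or 0 if there is none. This is finite, because a member of $S_d$ above 4 is at least $A_d(3)$. Put

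$$\varphi(s)=2^{2^{2^s}}.$$

For a constant $s_0\ge5$, define

$$Z_0=\{0,\dots,T-1\},\qquad Z_1=\{0\}\cup\{4^s:s\ge s_0,\ 2\cdot4^s\le T\},$$

$$Z_{d+2}=\{0\}\cup\{\varphi(s):s\ge s_0,\ 2\varphi(s)\le T,\ \text{and either }s=s_0\text{ or }G(s)\ge d\},$$

for $0\le d\le\alpha(T)$.

**Lemma 4:** There is an $s_0$, depending only on $\gamma$, and a list of bit signals of cost $O(\alpha(T))$ such that, with probability at least $\gamma$, these signals equal $[\tau\in Z_i]$ for all $i$ and all times. The constant in the cost is absolute.

*Proof:* We build two detectors of constant cost. Each reports only integers $s\ge s_0$, and is certain to report $s$ at the end of any occurrence of a particular word $\kappa_s$. The first uses $\kappa_s=10^s1$ and reports the length of the run of zeros just completed.

The second also reports $G(s)$, and never reports a wrong value. The function $G$ is computable in time polynomial in $s$, by tabulating $\min(A_d(i),s+1)$ for $d,i\le s+1$. Counters simulate Turing machine tapes with exponential slowdown, by storing each half of a tape as an integer [Hopcroft, 1979]. So a fixed counter machine, started on $s$, halts within $2^{\mathrm{poly}(s)}$ steps with $s$ and $G(s)$ in two of its counters.

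A configuration of this machine, including its control state, is a vector $\xi\in\mathbb N^h$ for a constant $h$. Being initial, being halted, and being the successor of another configuration are Boolean combinations of linear comparisons. Encode $\xi$ as

$$0^{\xi_1+1}1\cdots0^{\xi_h+1}1\,1.$$

Let $\kappa_s$ be a 1 followed by the encodings of the successive configurations on input $s$. Then $|\kappa_s|\le2^{\mathrm{poly}(s)}$.

A chain of $h$ latches and delays holds the lengths of the last $h$ completed nonempty runs of zeros. At each occurrence of 11, the detector subtracts 1 from these lengths to obtain a vector $\xi$. Further latches and delays supply the vector $\xi^-$ obtained at the previous occurrence. A validity bit, initially 0, is then updated:

- If $\xi$ is the initial configuration for some $s\ge s_0$, the bit is set to 1.
- Otherwise, if $\xi$ is the successor of $\xi^-$, the bit is kept.
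- Otherwise, the bit is set to 0.

This bit is itself a latch. By induction, whenever an update leaves it at 1, $\xi$ is reachable from an initial configuration. If that $\xi$ is also halted, the detector reports the pair $(s,G(s))$ held in it. Every report is therefore correct, and every occurrence of $\kappa_s$ causes one.

Let $\psi(s)=4^s$ for the first detector and $\psi(s)=\varphi(s)$ for the second. By Lemma 3, $\psi$ has constant cost. Latch a report whenever $\psi(s)<\tau<2\psi(s)\le T$, and emit a pulse when the latched value satisfies $s\ge s_0$ and $\tau=\psi(s)$.

The windows $\psi(s)<\tau<2\psi(s)$ are disjoint. Suppose that $\kappa_s$ occurs within its window for every $s\ge s_0$ with $2\psi(s)\le T$. Then the pulses come exactly at those times $\psi(s)$. Each signal $[\tau\in Z_i]$ now takes $O(1)$ further comparisons.

Dividing the window for $s$ into disjoint trials shows that it misses $\kappa_s$ with probability at most

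$$\exp\Big(-2^{-|\kappa_s|}\Big\lfloor\frac{\psi(s)-1}{|\kappa_s|}\Big\rfloor\Big).$$

For both detectors these bounds are summable in $s$ and independent of $T$. Choose $s_0$ so that the two tails total at most $1-\gamma$. $\square$

*Proof of the upper bound in Theorem 3:* The parity of an integer signal $v$ with $0\le v\le V$ costs $O(V)$, since it equals

$$\sum_{k=1}^V(-1)^{k+1}[v\ge k].\tag{3}$$

This settles the case $T<2\varphi(s_0)$. Assume now that $T\ge2\varphi(s_0)$ and that the signals of Lemma 4 are correct. We construct bit streams $z_i$ supported on $Z_i$, beginning with the input stream $z_0$.

The *segment* of $\tau^*\in Z_{i+1}$ consists of the times with $\tau\ge\tau^*$ that lie below the next larger element of $Z_{i+1}$, if there is one. Let $c_i(\tau^*)$ be the sum of $z_i$ over this segment. We claim that

$$c_i(\tau^*)\le8\tau^*\qquad\text{for }\tau^*>0.\tag{4}$$

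- If $i=0$ and $\tau^*=4^s$, every time in the segment has $\tau<2\cdot4^{s+1}$.
- If $i=1$ and $\tau^*=\varphi(s)$, every time in the segment has $\tau<2\varphi(s+1)$. So the segment contains at most $\log_2\varphi(s+1)\le\varphi(s)$ elements of $Z_1$.
- If $i=d+2$ and $\tau^*=\varphi(s)$, let $s^+$ be the least element of $S_{d+1}$ above $s$. The elements of $Z_i$ in the segment have the form $\varphi(s')$ with $s\le s'<s^+$. For $d=0$ we have $s^+\le2s$. For $d\ge1$ we have $s^+=A_d(s^-)$, where $s^-\le s$ is the preceding element of $S_{d+1}$, so fewer than $s$ members of $S_d$ lie below $s^+$. Allowing also for $s'=s_0$, the count is at most $s$ in either case.

Let $r(t)=[\tau\in Z_{i+1}]$, and form two registers:

$$y(t)=(1-r(t-1))\,y(t-1)+z_i(t),$$

$$q(t)=(1-r(t))\,(q(t-1)-12)+r(t)\,y(t).$$

At the pulse $\tau^*$, both equal $c_i(\tau^*)$. Thereafter $q$ falls by 12 per step. If $\tau^*>0$, then by (4) it visits $\{0,\dots,11\}$ within $2\tau^*/3$ steps. The next pulse is at least $3\tau^*/4$ steps away, so this visit comes strictly before it.

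Whenever $0\le q\le11$, latch the parity of $q$, computed by (3), into a bit $b$. Put $z_{i+1}(t)=r(t)\,b(t-1)$. Before the first pulse $q$ is negative, so $z_{i+1}$ is 0 at that pulse. At each later pulse, $z_{i+1}$ is the parity of the count taken at the preceding pulse. Hence

$$\sum_tz_i(t)\equiv c_i(0)+\sum_tz_{i+1}(t)\pmod2,$$

and $c_i(0)$ is available at the end as $y(T)$. This stage has constant cost.

Carry out the stages $i=0,\dots,\alpha(T)+1$. Since $G(s)\ge\alpha(T)$ forces $s\ge T$, the last stream is supported on $\{0,\varphi(s_0)\}$. Moreover $c_0(0)$ and $c_1(0)$ are at most $\varphi(s_0)$, and $c_i(0)\le1$ for $i\ge2$. The input therefore has the same parity as

$$\sum_i c_i(0)+\sum_t z_{\alpha(T)+2}(t),$$

which is at most $\alpha(T)+2\varphi(s_0)+2$. One application of (3) and an output unit complete the network. $\square$

## 8 CONCLUSIONS

Kremer's theorem, and with it that of Giles et al., follows from Theorem 1. Suppose that, after a prefix $u_0$, the input repeats with period $p$. Let $u$ be one period if $p$ is even and two periods if $p$ is odd. Suppose also that the eventual output period of $M$ does not divide $|u|$. Then for some prefix $z$ of $u$, the verdict of $M$ on $u_0u^iz$ is, for $i$ at least some $i_0$, a nonconstant periodic function of $i$. Call its period $\omega'$.

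Take $U=u_0u^{i_0}$, and let each block be $u^i$ with $i$ uniform on $\{1,\dots,\omega'\}$. Resampling any block produces an independent uniform residue modulo $\omega'$. It therefore changes the verdict of $M$ with probability at least $1/\omega'^2$, whatever $K$ may be. By Theorem 1, no network represents $M$.

Theorem 2 separates automata that the periodic criterion treats alike. None of the three examples of Section 3 is representable, but their optimal accuracies are $1/2$, $2/3$ and $1$.

Neither hypothesis on $\sigma$ can be dropped. The function $|x|$ is tame but not monotone, and the single unit $a(t)=|a(t-1)-x(t)|$ computes parity. The function $\lfloor x\rfloor$ is monotone but not tame, and three units compute parity: $a_1$ counts the 1s, $a_2=\lfloor a_1/2\rfloor$, and $a_3=a_1-2a_2$.

The networks of Theorem 3 use extremely large and precise weights, chosen for one length $T$. We have not determined how many units are needed when the weights are of moderate size, or when one network must beat $\beta(M)$ on average over all lengths up to $T$. For automata other than parity, we have proved only the lower bound on the number of units.
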